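# DIMENSION TESTS BASED ON CANONICAL CORRELATION FOR MANY NON-ELLIPTICAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The chi-square test used with sliced inverse regression and its spline version counts nonzero canonical correlations. Without the linearity condition, this count need not be the number $K$ of indices in the regression. We study the problem for $n=p^{a+o(1)}$ independent observations, where $p\to\infty$ is the number of predictors and $a>1$. The link and the response basis are fixed, and the results hold for most index subspaces under a coverage condition and a moment condition on quadratic forms of the predictors. The usual test is valid for $K$ when $n=o(p^{3/2})$, and this range is sharp. For independent, identically distributed skewed components and a nondegenerate link, the selected dimension is an explicit step function of $a$. We then adjust the response basis so that the same chi-square critical values give an asymptotically exact test of $K$ for every $a>5/4$. No linearity condition, predictor density or smoothness of the link is needed. The adjusted method has local power and estimation error at least as good as those of the usual method with normal predictors.

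*Key words and phrases:* Canonical correlation, chi-square test, dimension reduction, Hermite rank, linearity condition, sliced inverse regression.

## 1. Introduction

Suppose that a response $y$ depends on $x\in R^p$ only through $K$ linear combinations of $x$, called indices. Sliced inverse regression (SIR; Li (1991)) and the CANCOR method of Fung, He, Liu and Shi (2002) look for the indices among the canonical variates of $x$ against a basis of functions of $y$. The number retained is usually decided by successive chi-square tests, which we call CHSQ.

These tests concern the number $K^*$ of nonzero canonical correlations. So do the tests for general predictors in Fung et al. (2002), Bura and Cook (2001) and Bura and Yang (2011). The analyst, however, wants $K$. The inequality $K^*\le K$ rests on the linearity condition, which says that the regression of $x$ on the indices is linear. Fung et al. give a design with skewed predictors in which $K=1$, $K^*=2$, and their tests favor two dimensions.

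The customary defense of the linearity condition is the theorem of Hall and Li (1993), developed further by Leeb (2013) and Steinberger and Leeb (2018): for large $p$, the condition holds approximately for most subspaces. This does not justify a significance level, because a test with enough data detects even a small departure. We therefore ask how large a sample CHSQ can tolerate, and how to test $K$ when the sample is larger.

We answer both questions for independent observations with $\log n/\log p\to a\in(1,\infty)$. The link and basis are fixed, a moment condition and a coverage condition are imposed, and the conclusions hold for most subspaces.

1. CHSQ is a valid test of $K$ if $n=o(p^{3/2})$. With skewed predictors it can fail as soon as $n$ is of order $p^{3/2}$.
2. For i.i.d. predictor components and a nondegenerate link, spurious dimensions enter in groups as $a$ crosses $3/2,5/2,\ldots$. In an ordinary linear regression with exponential predictors and enough slices, CHSQ selects the integer nearest to $a$.
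3. A bounded number of polynomial regressions and canonical correlation analyses removes the spurious dimensions. The adjusted test has the nominal level for every $a>5/4$, and it detects an extra index at the rate that is optimal for normal predictors.

Several earlier methods avoid the linearity condition. The theories of Xia, Tong, Li and Zhu (2002), Li and Dong (2009), Ma and Zhu (2012) and Ma and Zhang (2015) keep $p$ fixed and use smoothness or a model for conditional means. Babichev and Bach (2018) and Tian (2026) need the score function of $x$ or an estimate of it. Yu, Wang, Liu and Zou (2026) test a predictive dimension, given a learner assumed to converge faster than $n^{-1/4}$. Here $p$ diverges, the link is merely measurable, and the predictors may be discrete.

We borrow two ideas from this work. Subtracting from the response its regression on the indices is due, in this setting, to Ma and Zhu (2012). Polynomials in the indices were used by Li and Dong (2009). Our contribution is to show that a fixed degree suffices however rough the link, that ordinary CANCOR is an adequate starting point, and that the remaining error is too small for a chi-square test to see.

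Section 2 gives the setting. Section 3 treats CHSQ, and Section 4 the adjusted test. An example is worked out in Section 5, limitations are discussed in Section 6, and Section 7 contains the proofs.

## 2. The Model and the CHSQ Test

Let $x$ have mean $\mu$ and nonsingular covariance $\Sigma$, both unknown, and put $z=\Sigma^{-1/2}(x-\mu)$. The model is

$$y\mid x\sim\Lambda(\cdot\mid t),\qquad t=B^Tz, \tag{2.1}$$

where $B$ is $p\times K$ with orthonormal columns and the link $\Lambda$ is an arbitrary Markov kernel. Let $h(y)\in R^q$ be bounded and measurable. For CANCOR, $h$ is a B-spline basis with one function omitted, and for SIR it consists of slice indicators. The objects $K$, $q$, $h$ and $\Lambda$ do not depend on $p$ or $B$.

Let $r_1\ge\cdots\ge r_q$ be the sample canonical correlations of $x$ and $h(y)$, and set

$$T_k=n\sum_{j>k}r_j^2,\qquad \nu_k=(p-k)(q-k). \tag{2.2}$$

CHSQ rejects dimension $k$ when $T_k$ exceeds the upper $\alpha$ point of $\chi^2_{\nu_k}$. The selected dimension $\hat K$ is the first $k<q$ not rejected, or $q$ if there is none.

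Limits are expressed through a reference model in which $N\sim N(0,I_K)$ and $y^\circ\mid N\sim\Lambda(\cdot\mid N)$. For a multi-index $\lambda$, let $He_\lambda$ be the monic Hermite polynomial, and define

$$V=\mathrm{Cov}\,h(y^\circ),\qquad C=E\{Nh(y^\circ)^T\},\qquad c_\lambda=E\{He_\lambda(N)h(y^\circ)\}.$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$ for the operator, Frobenius and $L^r$ norms. We use the following conditions.

**(A1)** For each $r\ge2$ there is a constant $m_r$, free of $p$, such that $\|z^TAz-\mathrm{tr}A\|_r\le m_r\|A\|_F$ for all $p\times p$ matrices $A$.

**(A2)** $V$ is nonsingular, $C$ has rank $K$, and $1\le K<q$.

**(A3)** The observations are i.i.d., $p\to\infty$, and $\log n/\log p\to a\in(1,\infty)$.

Condition (A1) holds for nonsingular affine images of independent standardized variables with uniformly bounded moments of each order (Bai and Silverstein (1998, Lemma 2.7)). Bernoulli, chi-square and lognormal components are all allowed. It also holds, without independence, if $z$ has a bounded Poincaré constant. Condition (A2) is the usual coverage condition: with normal predictors, CANCOR would find all $K$ indices.

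A statement holds *for most $B$* if there are sets of matrices $B$, of uniform (Haar) measure tending to one, such that it holds along every sequence taken from these sets. The sets may depend on the link and on the law of $z$.

**Remark 2.1.** Something must prevent the link from being tailored to $B$. If $x$ is uniform on $\{-1,1\}^p$, almost every single index determines $x$. Every conditional law of $y$ is then a one-index model, and no test valid for all pairs $(\Lambda,B)$ at once has power above its level.

For a positive definite $q\times q$ matrix $W$, we shall need

$$J(W)=A_0(A_0^TWA_0)^{-1}A_0^T,\qquad R(W)=2\,\mathrm{tr}\{(CW^{-1}C^T)^{-1}\}-2K,$$

where the columns of $A_0$ form a basis of the null space of $C$. In the usual matrix order, $J$ is decreasing in $W$ and $R$ is increasing.

## 3. Asymptotic Properties of CHSQ

**Theorem 1.** *Assume (A1)–(A3) and $n=o(p^{3/2})$. For most $B$, $P(\hat K<K)\to0$ and $P(\hat K=K)\to1-\alpha$.*

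The next theorem shows that this range cannot be enlarged, and describes what happens outside it.

**Theorem 2.** *Assume (A2) and (A3). Let $x$ be a nonsingular affine image of $p$ i.i.d. variables from a fixed standardized law with all moments finite and cumulants $\kappa_2=1,\kappa_3,\ldots$. The following hold for most $B$.*

*(i) If $n/p^{3/2}\to\tau\in(0,\infty)$, the probability that CHSQ rejects the true dimension $K$ tends to*

$$\Phi\Big(\Phi^{-1}(\alpha)+\frac{\tau\kappa_3^2\,E\{\chi^TJ(V)\chi\}}{\sqrt{2(q-K)}}\Big),\qquad \chi=\sum_{|\lambda|=2}\frac{N^\lambda c_\lambda}{\lambda!}. \tag{3.1}$$

*(ii) Suppose that $n/p^{\ell-1/2}\to\infty$ and $n/p^{\ell+1/2}\to0$ for an integer $\ell\ge1$. Let $d$ be the size of*

$$I_\ell=\{\lambda:\ 1\le|\lambda|\le\ell,\ \kappa_{|\lambda|+1}\ne0\}.$$

*If $d<q$ and the vectors $c_\lambda$, $\lambda\in I_\ell$, are linearly independent, then $P(\hat K<d)\to0$ and $P(\hat K=d)\to1-\alpha$.*

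If no cumulant beyond the first vanishes, then $d=\binom{K+\ell}{\ell}-1$. A two-index model is thus assigned $2,5,9,14,\ldots$ dimensions as the sample grows. If $\kappa_3=0$, CHSQ remains valid for $n=o(p^{5/2})$. This is consistent with the finding of Fung et al. that skewness is particularly harmful to the test.

**Remark 3.1.** Fung et al. use Bartlett's form of the statistic, in which $s=nr_j^2$ is replaced by $-\{n-(p+q+3)/2\}\log(1-s/n)$. This function of $s$ is increasing, and it equals $s+O(p^3/n^2)+o(\sqrt p)$ when $s=p+O(\sqrt p)$. The proofs therefore apply to that form too when $a>5/4$.

## 4. Determining Dimensionality

We now remove from $h(y)$ the nonlinear part of its polynomial regression on the current canonical variates. Fix an integer $L>2a-1$ and a block size $m=o(n)$ with $\log m/\log n\to1$, such as $m=\lfloor n/\log^2n\rfloor$. Set aside $2L$ blocks of size $m$. The remaining observations form the final block. To test dimension $k\ge1$, proceed as follows.

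**Stage 0.** On an unused block, compute the first $k$ canonical variates $s(x)$ of $x$ against $h(y)$.

**Stage $j$, for $j=1,\ldots,L$.**

1. On an unused block, regress $h(y)$ by least squares on the polynomials in $s(x)$ of degree at most $L$, and also on those of degree at most one. Let $\hat\Psi$ be the first fitted polynomial minus the second.
2. Put $f=h(y)-\hat\Psi\{s(x)\}$.
3. On another unused block, which is the final block when $j=L$, carry out the canonical correlation analysis of $x$ and $f$. Replace $s(x)$ by its first $k$ variates.

Let $\tilde T_k$ be the statistic (2.2) from the last analysis, with the size of the final block in place of $n$, and let $\tilde T_0=T_0$. The critical values are unchanged. Call the selected dimension $\tilde K$. For $k=K$, let $\tilde P$ be the projection, in the $z$ scale, on the final $K$ directions. The computation takes $O(np^2)$ operations, and the only tuning constants are $L$ and $m$.

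Put

$$\tilde V=V-\sum_{2\le|\lambda|\le L}c_\lambda c_\lambda^T/\lambda!.$$

Clearly $\tilde V\le V$, and Section 7 shows that $\tilde V$ is positive definite.

**Theorem 3.** *Assume (A1)–(A3), $a>5/4$ and $L>2a-1$. For most $B$,*

$$(\tilde T_K-\nu_K)/\sqrt{2\nu_K}\to N(0,1)$$

*in distribution, $P(\tilde K<K)\to0$, and $P(\tilde K=K)\to1-\alpha$. Moreover,*

$$(n/p)\,\|\tilde P-BB^T\|_F^2\to R(\tilde V)\quad\text{in probability}. \tag{4.1}$$

The ranges of Theorems 1 and 3 overlap, so together they give an asymptotically exact test of $K$ for every $a>1$.

To study power, add a fixed number of weak indices $t'=B'^Tz$, where $(B,B')$ has orthonormal columns. For a fixed kernel $\Lambda'$, let

$$y\mid x\sim(1-\theta)\Lambda(\cdot\mid t)+\theta\Lambda'(\cdot\mid t,t'). \tag{4.2}$$

Put $C'=E\{N'h(y')^T\}$, where $(N,N')$ is standard normal and $y'\sim\Lambda'(\cdot\mid N,N')$.

**Theorem 4.** *Under the conditions of Theorem 3, replace (2.1) by (4.2) and let $n\theta^2/\sqrt p\to\tau<\infty$. For most $(B,B')$, the probability that $\tilde T_K$ rejects tends to*

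$$\Phi\Big(\Phi^{-1}(\alpha)+\frac{\tau\,\mathrm{tr}\{C'J(\tilde V)C'^T\}}{\sqrt{2(q-K)}}\Big). \tag{4.3}$$

**Remark 4.1.** For ordinary CANCOR with normal predictors, Lemma 7.3 gives (4.1) and (4.3) with $V$ in place of $\tilde V$. Since $\tilde V\le V$, the adjusted method under (A1) does at least as well as the ordinary method under normality. Ma and Zhu (2013) found a related efficiency gain for fixed $p$.

**Remark 4.2.** The detection rate in Theorem 4 cannot be improved in general. Let $x$ be normal and $t'$ scalar. Suppose $\Lambda'$ has a bounded density $1+w(y,t,t')$ with respect to $\Lambda$, where $w$ has standard normal mean zero in $t'$. Average the likelihood ratio over unit vectors $B'\perp B$. By the Hermite expansion of $w$ in $t'$, its second moment is at most $E\exp(cn\theta^2|\beta_1^T\beta_2|)$, where $\beta_1,\beta_2$ are independent uniform choices of $B'$. This tends to one if $n\theta^2=o(\sqrt p)$. No test then has limiting average power above its size.

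## 5. Linear Regression Example

Let $K=1$ and $y=t+\sigma e$, where $\sigma>0$ and $e$ is an independent standard normal error. Let $h_i(y)=1\{y\le y_i\}$ for distinct cut points $y_1,\ldots,y_q$, with $q\ge2$. This is SIR with $q+1$ slices. With $\varrho=(1+\sigma^2)^{-1/2}$, the $i$th entry of $c_l$ is

$$-\varrho^l\,He_{l-1}(\varrho y_i)\,\Phi'(\varrho y_i).$$

A nonzero polynomial of degree below $q$ cannot vanish at $q$ points. Hence $c_1,\ldots,c_q$ are linearly independent.

Take independent standardized exponential predictors, for which $\kappa_l=(l-1)!$. Suppose $a$ is not a half-integer and its nearest integer $\ell$ is below $q$. By Theorem 2, for most $B$, CHSQ selects $\ell$ dimensions with limiting probability $1-\alpha$. At $n\sim\tau p^{3/2}$, the numerator in (3.1) is $3\tau c_2^TJ(V)c_2>0$, so the level is already wrong. In contrast, the adjusted test selects one dimension with limiting probability $1-\alpha$ for every $a>5/4$.

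The tuition data of Fung et al. have $n=271$ and $p=20$, so $\log n/\log p\approx1.87$. Two directions were significant under all their tests, and the two variates were nonlinearly related. Asymptotics cannot settle a case with $p=20$. The example above does show that significance of a second direction in this range need not indicate a second index.

## 6. Concluding Remarks

Approximate linearity protects CHSQ only while $n=o(p^{3/2})$ in general. Under the same conditions, a polynomial adjustment of the response restores the chi-square calibration at all larger polynomial sample sizes.

The results have several limits. They concern most subspaces and say nothing about a specified sparse $B$. Condition (A1) excludes $t$ predictors, and (A2) excludes indices that first inverse moments cannot see. We have not treated dependent data or a growing number of knots, both of which Fung et al. allow. The procedure splits the sample, and we have not studied its finite-sample behavior.

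## 7. Proofs

All the procedures are affine invariant, so we take $x=z$. Put

$$\eta=p^{-1/4},\qquad Q=I-BB^T,\qquad g(t)=E\{h(y)\mid t\}.$$

The letter $c$ denotes a generic constant. Taking $A=vv^T$ in (A1) shows that $\|v^Tz\|_r=O(|v|)$ for every $r$. By duality, any random variable $X$ satisfies

$$|E(zX)|\le\|X\|_2,\qquad \|E\{(zz^T-I)X\}\|_F\le m_2\|X\|_2. \tag{7.1}$$

We state four lemmas, deduce the theorems, and then prove the lemmas.

The symbol $E$ holds $B$ fixed, while $E_B$ and $O_B$ denote expectation and stochastic order for uniform $B$. In the first two lemmas, $\phi$ is a fixed measurable function on $R^K$ of polynomial growth. It has *Hermite rank at least $j$* if it is orthogonal under $N(0,I_K)$ to all polynomials of degree below $j$.

**Lemma 7.1.** *Let $\phi$ have Hermite rank at least $j\ge1$, let $w(z)$ be a vector of polynomials, and let $z'$ be an independent copy of $z$. Then, with $c$ free of $p$ and $w$,*

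$$E_B|E\{w(z)\phi(t)\}|^2\le cp^{-j/2}\|w(z)^Tw(z')\|_2.$$

*In particular, $E\phi(t)=O_B(\eta^j)$ and $|E\{z\phi(t)\}|=O_B(\eta^{j-1})$.*

For a $p\times k$ matrix $S$, let $\Pi_S^L$ be the $L^2$ projection on polynomials in $S^Tz$ of degree at most $L$.

**Lemma 7.2.** *Let $A_\phi=QE\{(zz^T-I)\phi(t)\}Q$. Then*

*(a) $E\phi(t)=E\phi(N)+O_B(\eta^3)$;*

*(b) $|QE\{z\phi(t)\}|=O_B(\eta^2)$;*

*(c) $\mathrm{Cov}\{|z|^2,\phi(t)\}=O_B(\eta\sqrt p)$;*

*(d) $\|A_\phi\|_F=O(1)$ and $\|A_\phi\|=O_B(\eta)$;*

*(e) $\|E\{z(h-\Pi_B^Lh)^T\}\|=O_B(\eta^L)$.*

We use these bounds for finitely many functions, and hence uniformly on bounded subsets of their span. After discarding a set of $B$ of arbitrarily small measure, we may replace $O_B$ by $O$. From now on $B$ is any sequence from the remaining sets. A limit proved along all such sequences holds in probability over $B$, and therefore for most $B$.

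For a sequence of responses $f=f(z,y)\in R^q$, write

$$M=E(zf^T),\qquad u=f-Ef-M^Tz,$$

and let $\rho_1\ge\cdots\ge\rho_q$ be the population canonical correlations of $z$ and $f$. Call $f$ *regular* if its moments of each order are bounded, the eigenvalues of $\mathrm{Cov}f$ are bounded away from zero, and $E\{(|z|^2-p)uu^T\}=o(\sqrt p)$.

**Lemma 7.3.** *Let $f$ be regular, and compute $T_k$ from $n$ copies of $(z,f)$. Put $T_k^*=(T_k-\nu_k)/\sqrt{2\nu_k}$.*

*(i) If $n\rho_{k+1}^2/\sqrt p\to\infty$, then $T_k^*\to\infty$ in probability.*

*(ii) If $n\rho_k^2/\sqrt p\to\infty$ and $n\sum_{j>k}\rho_j^2/\sqrt p\to s<\infty$, then $T_k^*\to N(s/\sqrt{2(q-k)},1)$ in distribution.*

*(iii) Suppose $M=BC+o(1)$ and $\mathrm{Cov}f\to W$. Then*

$$\sum_{j>K}\rho_j^2=\mathrm{tr}\{QMJ(W)M^TQ\}+o(\|QM\|^2). \tag{7.2}$$

*With probability tending to one, the first $K$ sample directions span the columns of $B+\delta$, where*

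$$\delta=Q\{M+\xi+O_P(pn^{-1}\log p)\}G,\qquad \xi=n^{-1}\sum_iz_iu_i^T,\qquad G=O_P(1). \tag{7.3}$$

*If also $\|QM\|=o(\sqrt{p/n})$, the projection $\hat P$ on this span satisfies $(n/p)\|\hat P-BB^T\|_F^2\to R(W)$ in probability.*

Define the polynomial $\Psi_S$ by $\Psi_S(S^Tz)=\Pi_S^Lh-\Pi_S^1h$, and put

$$M(S)=E[z\{h-\Psi_S(S^Tz)\}^T].$$

This matrix depends only on the span of $S$. Also put

$$\mathcal T_\phi(A)=E\{z\phi(t)(z^TAz-\mathrm{tr}A)\}.$$

By (7.1) and (A1), $|\mathcal T_\phi(A)|\le c\|A\|_F$.

**Lemma 7.4.** *(i) The response $h$ is regular, with $M=BC+O(\eta^2)$ and $\mathrm{Cov}\,h\to V$. Let $S$ have $k\le K$ orthonormal columns with $\|QS\|\to0$, and let the coefficients of $\hat\Psi-\Psi_S$ tend to zero. Then $f=h-\hat\Psi(S^Tz)$ is regular, with $M=BC+o(1)$. If $k=K$, then $\mathrm{Cov}f\to\tilde V$.*

*(ii) Let $B^T\delta=0$ and $\|\delta\|\to0$. Then*

$$\|QM(B+\delta)\|\le c\Big\{\eta^L+\eta^2\|\delta\|+\|\delta\|^3+\max|A_\phi\delta_i|+\max|\mathcal T_\phi(\delta_i\delta_j^T)|\Big\}, \tag{7.4}$$

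*where the maxima run over columns of $\delta$ and monomials $\phi$ of degree at most $L$. In particular, the left side is $O(\eta^L+\eta\|\delta\|+\|\delta\|^2)$.*

**Proof of Theorem 1.** By Lemma 7.4(i), $\rho_K$ is bounded away from zero and $\sum_{j>K}\rho_j^2=O(1/p)$. Apply Lemma 7.3(i) for $k<K$, and Lemma 7.3(ii) with $s=0$ for $k=K$. ∎

**Proof of Theorem 2.** The uniform law of $B$ is rotation invariant, so we may assume that the coordinates of $z$ are i.i.d. Let $g_0$ be the Hermite expansion of $g$ through degree $2\ell$. Lemma 7.1 gives $\|E\{z(g-g_0)^T\}\|=O(p^{-\ell/2})$.

For a polynomial $\pi$ and a coordinate $Z$ of $z$, the moment–cumulant recursion gives

$$E\{Z\pi(Z)\}=\sum_{l\ge1}\kappa_{l+1}E\pi^{(l)}(Z)/l!$$

(compare Barbour (1986)). Apply this in each coordinate, conditionally on the others. Let $B_i$ be the $i$th row of $B$, and let $v_\lambda\in R^p$ have entries $p^{(|\lambda|-1)/2}B_i^\lambda$. Then

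$$E(zg_0^T)=\sum_{1\le|\lambda|\le2\ell}\frac{\kappa_{|\lambda|+1}}{\lambda!}\,p^{-(|\lambda|-1)/2}\,v_\lambda\,E\partial^\lambda g_0(t)^T.$$

By Lemma 7.2(a), $E\partial^\lambda g_0(t)\to c_\lambda$.

Represent $B$ as $X(X^TX)^{-1/2}$, with $X$ a standard normal matrix. The law of large numbers gives $v_\lambda^Tv_{\lambda'}\to EN^{\lambda+\lambda'}$ for most $B$. This limiting Gram matrix is positive definite. Therefore

$$M=\sum_{\lambda\in I_\ell}\frac{\kappa_{|\lambda|+1}}{\lambda!}\,p^{-(|\lambda|-1)/2}\,v_\lambda\{c_\lambda+o(1)\}^T+O(p^{-\ell/2}). \tag{7.5}$$

In case (ii), the sum has rank $d$. Both families of vectors in it are uniformly linearly independent, so its $d$th singular value is at least $cp^{-(\ell-1)/2}$ for some $c>0$. It follows that $n\rho_d^2/\sqrt p\to\infty$ and $n\rho_{d+1}^2/\sqrt p\to0$. Lemma 7.3 gives the result.

In case (i), use (7.5) with $\ell=2$. For $|\lambda|=1$, the vectors $v_\lambda$ are the columns of $B$. For $|\lambda|=2$, we have $B^Tv_\lambda\to0$. Hence (7.2) gives

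$$p\sum_{j>K}\rho_j^2\to\kappa_3^2E\{\chi^TJ(V)\chi\},$$

and Lemma 7.3(ii) yields (3.1). ∎

**Proof of Theorem 3.** Put $\varepsilon=\sqrt{p/m}$ and $\zeta=p^{1/4}n^{-1/2}$. Then $m^{-1/2}=\eta^2\varepsilon$, $\zeta\le\eta\varepsilon$, and $\zeta=\eta\varepsilon p^{-o(1)}$. The inequalities $L>2a-1$ and $a>5/4$ imply $L\ge2$ and

$$\eta^L=o(\zeta),\qquad(\eta+\varepsilon)^2\varepsilon\log p=o(\zeta). \tag{7.6}$$

Lemmas 7.3 and 7.4 hold for arbitrary deterministic sequences. We may therefore apply them on each block conditionally on the earlier blocks.

*Step 1: consistency.* Suppose an orthonormal basis $S$ of the current directions satisfies $\|QS\|=o_P(1)$. The next regressions have a fixed number of regressors with bounded moments. Their Gram matrices have nonsingular limits by Lemma 7.2(a). The coefficients of $\hat\Psi-\Psi_S$ are thus $O_P(m^{-1/2})$, and (7.1) gives

$$M=M(S)+O_P(\eta^2\varepsilon). \tag{7.7}$$

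By Lemmas 7.4(i) and 7.3(iii), $M=BC+o_P(1)$ and the new directions again satisfy $\|QS\|=o_P(1)$. The same lemmas start the induction at Stage 0.

At the last stage, $\rho_K$ is therefore bounded away from zero in probability. By Lemma 7.3(i), every $k<K$ is rejected with probability tending to one.

*Step 2: contraction.* Let $k=K$, and let $M^{(j)}$ and $\delta^{(j)}$ belong to Stage $j$. We have $\|QM^{(0)}\|=O(\eta^2)$. By (7.3), (7.4), (7.6) and (7.7),

$$\|\delta^{(j)}\|=O_P(\varepsilon+\|QM^{(j)}\|),\qquad \|QM^{(j+1)}\|=O_P(\zeta+\eta\|\delta^{(j)}\|+\|\delta^{(j)}\|^2). \tag{7.8}$$

Induction gives $\|\delta^{(j)}\|=O_P(\varepsilon+\eta^{j+2})$. Thus $\|\delta^{(L-2)}\|=O_P(\varepsilon)$ and $\|QM^{(L-1)}\|=O_P\{(\eta+\varepsilon)\varepsilon\}$. Another use of (7.3) gives

$$\delta^{(L-1)}=Q\xi G+O_P\{(\eta+\varepsilon)\varepsilon\log p\}, \tag{7.9}$$

where $\xi$ is an average of $m$ centered i.i.d. matrices $z_iu_i^T$.

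*Step 3: the last stage.* The norm bound (7.8) is too crude for the test, so we use the randomness of $\xi$. For each component $u_b$, the covariance of $zu_b$ has bounded operator norm. Since $\|A_\phi\|_F=O(1)$, the columns $\xi_b$ of $\xi$ satisfy

$$|A_\phi\xi_b|=O_P(m^{-1/2}).$$

The map $A\mapsto\mathcal T_\phi(QAQ)$ is bounded and takes values in $R^p$, so its squared Hilbert–Schmidt norm is $O(p)$. Expand $\xi_b\xi_{b'}^T$ as a double sum over observations. The image of the off-diagonal part has second moment $O(p/m^2)$. The diagonal part has a mean of Frobenius norm $O(\sqrt p/m)$ and a fluctuation of norm $O_P(p/m^{3/2})$. Hence

$$|\mathcal T_\phi(Q\xi_b\xi_{b'}^TQ)|=O_P(\sqrt p/m)=O_P(\eta^2\varepsilon^2).$$

Insert (7.9) in (7.4). Use these two estimates for the leading term and operator norms for the remainder. With (7.6) and (7.7), this gives

$$\|QM^{(L)}\|=O_P\{\eta^L+(\eta+\varepsilon)^2\varepsilon\log p\}=o_P(\zeta). \tag{7.10}$$

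So $n\sum_{j>K}\rho_j^2=o_P(\sqrt p)$ at the last stage. The final block has $n\{1-o(1)\}$ observations, and Lemma 7.3(ii)–(iii) with $W=\tilde V$ completes the proof. ∎

**Proof of Theorem 4.** The matrix $M(S)$ is linear in the link, so

$$M(S)=(1-\theta)M_\Lambda(S)+\theta M_{\Lambda'}(S).$$

Since $\theta=O(\zeta)\to0$, regularity, the limit $\tilde V$ and the recursion (7.8) are unchanged. Hence (7.10) holds for the $\Lambda$ part of $M^{(L)}$.

The proof that $M=BC+o(1)$ in Lemma 7.4(i) does not use (A2). Applied to $(B,B')$ and $\Lambda'$, it gives $QM_{\Lambda'}(S)=B'C'+o_P(1)$. Therefore

$$QM^{(L)}=\theta B'C'+o_P(\zeta).$$

Now (7.2) and Lemma 7.3(ii) give (4.3). ∎

**Proof of Lemma 7.1.** Following Hall and Li (1993), we write a squared mean in terms of two independent copies. The left side equals $E\{w(z)^Tw(z')H(z,z')\}$, where

$$H(z,z')=E_B\{\phi(B^Tz)\phi(B^Tz')\}.$$

It suffices to prove that $\|H\|_2=O(p^{-j/2})$.

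Let $\Gamma$ be $p^{-1}$ times the Gram matrix of $z,z'$, and put $D=\|\Gamma-I_2\|+p^{-1/2}$. By (A1), $\|D\|_r=O(p^{-1/2})$ for every $r$. We show that $|H|\le cD^j(1+D)^c$. When $D$ exceeds a small constant, this follows from the polynomial growth of $\phi$. So assume that $D$ is small.

A $K\times2$ corner $X$ of a uniform orthogonal matrix has density proportional to $\det(I_2-X^TX)^{(p-K-3)/2}$ on $X^TX<I_2$ (Eaton (1989, Chapter 7)). Thus $T=B^T(z,z')$ has density

$$\pi(T)=b_p(\det\Gamma)^{-K/2}\det(I_2-\Gamma^{-1}T^TT/p)^{(p-K-3)/2}$$

on $T^TT<p\Gamma$. Integration over the unit ball shows that $b_p$ is bounded. Writing $|T|$ for the Frobenius norm, we get $\pi(T)\le ce^{-|T|^2/4}$.

Consider $F(T)=\pi(T)\exp\{\mathrm{tr}(T^TT)/2\}$. Its formula extends holomorphically to complex $T$ with $|T|\le D^{-1/2}$. It is bounded there, because expansion of the logarithm of the determinant leaves an exponent $O(D|T|^2+|T|^4/p)=O(1)$. By Cauchy's inequality on complex lines, the homogeneous Taylor term of degree $l$ is at most $c(D^{1/2}|T|)^l$ in modulus.

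Let $F_0$ be the Taylor polynomial of $F$ of degree $2j-1$. For all real $T$,

$$|\pi(T)-e^{-|T|^2/2}F_0(T)|\le cD^j|T|^{2j}e^{-|T|^2/4}. \tag{7.11}$$

If $D^{1/2}|T|\le1/2$, this follows by summing the tail of the series. Otherwise it follows by bounding the two terms separately.

Every monomial of $F_0$ has degree below $j$ in one of the two columns $T_1,T_2$. Its integral against $\phi(T_1)\phi(T_2)e^{-|T|^2/2}$ is therefore zero. By (7.11), $|H|\le cD^j$. The two special cases use $w=1$ and $w=z$, where $\|z^Tz'\|_2=\sqrt p$. ∎

**Proof of Lemma 7.2.** Split $\phi$ into a polynomial of degree at most two and a remainder of Hermite rank at least three. Since $t$ and $N$ have the same first two moments, (a) follows from Lemma 7.1. Part (c) follows from that lemma applied to $\phi-E\phi(N)$, with $w=|z|^2-p$. The Frobenius bound in (d) is (7.1).

For the remainder of rank at least three, (b) and the operator bound in (d) follow with $w=z$ and $w=\mathrm{vec}(zz^T-I)$. Constants contribute nothing. By polarization it remains to treat $\beta^Tz$ and $(\beta^Tz)^2-1$, where $\beta=\omega/|\omega|$ and $\omega\sim N(0,I_p)$.

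Let $e_i$ be the coordinate vectors, and put $\mathcal S(v)=E\{(v^Tz)zz^T\}$. By (7.1), $\|\mathcal S(v)\|_F\le c|v|$. In (b), the linear function contributes zero. The quadratic gives a vector with entries $\omega^T\mathcal S(e_i)\omega/|\omega|^2$, and

$$E\sum_i\{\omega^T\mathcal S(e_i)\omega\}^2=|E\{z(|z|^2-p)\}|^2+2\sum_i\|\mathcal S(e_i)\|_F^2=O(p).$$

This proves (b).

For (d), we use the bound

$$E\Big\|\sum_i\omega_iA_i\Big\|\le\Big\{2\log(2p)\Big\|\sum_iA_i^2\Big\|\Big\}^{1/2} \tag{7.12}$$

for symmetric $p\times p$ matrices (Tropp (2015, Theorem 4.1.1)). Symmetry of third moments gives $\sum_i|\mathcal S(e_i)v|^2=\|\mathcal S(v)\|_F^2$. Hence $\|\mathcal S(\beta)\|=O_B(\sqrt{\log p/p})$, which handles the linear function.

For the quadratic, introduce the fourth cumulant

$$\mathcal K(v,v')=E\{(v^Tz)(v'^Tz)(zz^T-I)\}-vv'^T-v'v^T.$$

Then $A_\phi=Q\mathcal K(\beta,\beta)Q$. By (7.1),

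$$\|\mathcal K(v,v')\|_F\le c|v||v'|,\qquad \|E\mathcal K(\omega,\omega)\|=O(\sqrt p).$$

Symmetry gives $\sum_i|\mathcal K(v,e_i)v'|^2=\|\mathcal K(v,v')\|_F^2$. For an independent copy $\omega'$, (7.12) applied conditionally on $\omega$ yields $E\|\mathcal K(\omega,\omega')\|=O(\sqrt{p\log p})$. By Jensen's inequality,

$$E\|\mathcal K(\omega,\omega)-E\mathcal K(\omega,\omega)\|\le E\|\mathcal K(\omega+\omega',\omega-\omega')\|=2E\|\mathcal K(\omega,\omega')\|.$$

Division by $|\omega|^2$ proves (d).

For (e), take one component of $g$, and let $r$ be its remainder after the Hermite expansion through degree $L$. We must bound $E\{z(r-\Pi_B^Lr)\}$. Lemma 7.1 gives $|E(zr)|=O_B(\eta^L)$.

Write $\Pi_B^Lr=\sum_{|\lambda|\le L}b_\lambda H_\lambda(t)$, where $H_\lambda=He_\lambda/\sqrt{\lambda!}$. The normal equations are

$$\sum_{\lambda'}E(H_\lambda H_{\lambda'})\,b_{\lambda'}=E(H_\lambda r).$$

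The function $H_\lambda r$ has Hermite rank at least $L+1-|\lambda|$. The function $H_\lambda H_{\lambda'}-1\{\lambda=\lambda'\}$ has rank at least $\max(1,\big||\lambda|-|\lambda'|\big|)$.

Divide equation $\lambda$ by $\eta^{L+1-|\lambda|}$, and take $b_{\lambda'}/\eta^{L+1-|\lambda'|}$ as the unknowns. By Lemma 7.1, the right side is $O_B(1)$. The matrix entries are $O_B(1)$ for $|\lambda'|>|\lambda|$, and $1\{\lambda=\lambda'\}+O_B(\eta)$ otherwise. The matrix is thus a vanishing perturbation of a bounded triangular matrix with unit diagonal, so its inverse is $O_B(1)$.

It follows that $b_\lambda=O_B(\eta^{L+1-|\lambda|})$. Since $Ez=0$, and $|E(zH_\lambda)|=O_B(\eta^{|\lambda|-1})$ for $|\lambda|\ge1$, part (e) follows. ∎

**Proof of Lemma 7.3.** Put $\tilde z=(1,z^T)^T$. It satisfies the inequality in (A1), and $E(\tilde zu^T)=0$. Let $\tilde Z$ and $U$ be the data matrices of $\tilde z$ and $u$, and let $P$ project on the columns of $\tilde Z$.

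*Step 1: removing the sample covariance.* We claim that

$$Y=U^TPU-n^{-1}U^T\tilde Z\tilde Z^TU=o_P(\sqrt p). \tag{7.13}$$

We use a leave-one-out argument, as is common in random matrix theory; see Pan and Zhou (2011) for Hotelling's statistic. By polarization we may take $u$ scalar. Put $\epsilon=\sqrt{p/n}\log p$.

The matrix Bernstein inequality (Tropp (2015, Theorem 6.1.1)) bounds $P(\|\sum X_i\|>s)$ by $2d\exp\{-s^2/(2v+2bs/3)\}$. Here the $X_i$ are independent centered symmetric $d\times d$ matrices, $\|X_i\|\le b$ and $v=\|\sum EX_i^2\|$. Apply it to $\tilde z_i\tilde z_i^T1\{|\tilde z_i|^2\le2p\}$ after centering, with $b=O(p)$ and $v=O(np)$. By (A1), $P(|\tilde z|^2>2p)$ decays faster than every power of $p$. The same is therefore true of the probability that

$$\Big\|n^{-1}\sum_{i\ge2}\tilde z_i\tilde z_i^T-I\Big\|\le\epsilon \tag{7.14}$$

fails. The moments of $Y$ and of its leave-one-out version grow at most polynomially. We may thus restrict the calculations to the event (7.14), which does not involve the first observation.

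Define

$$A=\Big(\sum_{i\ge2}\tilde z_i\tilde z_i^T\Big)^{-1},\quad v=\sum_{i\ge2}\tilde z_iu_i,\quad \gamma=\tilde z_1^TA\tilde z_1,\quad b=\tilde z_1^TAv.$$

In every $L^r$ norm we have $|v|=O(\sqrt{np})$, and hence

$$b=O(\sqrt{p/n}),\qquad b-\tilde z_1^Tv/n=O(\epsilon\sqrt{p/n}),\qquad\gamma=O(p/n),$$

$$\gamma-\mathrm{tr}A=(|\tilde z_1|^2-p-1)/n+O(\epsilon\sqrt p/n)=O(\sqrt p/n).$$

By the rank-one inverse formula, $Y$ differs from $v^TAv-|v|^2/n$ by

$$\frac{2u_1b+\gamma u_1^2-b^2}{1+\gamma}-\frac{2u_1\tilde z_1^Tv+u_1^2|\tilde z_1|^2}{n}.$$

This is $O(\epsilon\sqrt{p/n})$ in $L^2$. The Efron–Stein inequality gives $\mathrm{Var}\,Y=O(\epsilon^2p)$.

For the mean, $E(U^TPU)=nE\{u_1(PU)_1\}$, where $(PU)_1=P_{11}u_1+b/(1+\gamma)$ and

$$P_{11}=\frac\gamma{1+\gamma}=\frac{\mathrm{tr}A}{1+\mathrm{tr}A}+\frac{|\tilde z_1|^2-p-1}{n}+O(\epsilon\sqrt p/n).$$

Multiply this expansion by $u_1^2-Eu^2$, and use $nEP_{11}=p+1+o(1)$. The result is

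$$nE(u_1^2P_{11})=E(u^2|\tilde z|^2)+o(\sqrt p).$$

Since $E(u_1\tilde z_1)=0$, we also have

$$nE\frac{u_1b}{1+\gamma}=nE\Big[u_1b\Big(\frac1{1+\gamma}-\frac1{1+\mathrm{tr}A}\Big)\Big]=O(\epsilon\sqrt p).$$

Finally, $E|\tilde Z^TU|^2/n=E(u^2|\tilde z|^2)$. So $EY=o(\sqrt p)$, and (7.13) follows.

*Step 2: the Gaussian term.* Separate the diagonal terms in (7.13) and use regularity. This gives

$$U^TPU=p\,\mathrm{Cov}\,u+\sqrt p\,\Xi+o_P(\sqrt p),\qquad \Xi=\frac1{n\sqrt p}\sum_{i\ne j}(\tilde z_i^T\tilde z_j)u_iu_j^T=O_P(1). \tag{7.15}$$

Let $u^*$ be a subvector of $u$ with covariance tending to $I_d$, and put $\Omega=\mathrm{Cov}(\tilde z\otimes u^*)$. By (7.1), $\Omega-I\otimes\mathrm{Cov}\,u^*$ has bounded Frobenius norm. The degenerate kernel $H_{12}=(\tilde z_1^T\tilde z_2)(u_1^{*T}u_2^*)$ thus satisfies

$$EH_{12}^2=\mathrm{tr}\,\Omega^2\sim pd,\qquad EH_{12}^4=O(p^2),\qquad E\{E(H_{13}H_{23}\mid1,2)\}^2=\mathrm{tr}\,\Omega^4=O(p).$$

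Theorem 1 of Hall (1984) says that $\sum_{i<j}H_{ij}$ is asymptotically $N(0,n^2EH_{12}^2/2)$ if the last quantity plus $n^{-1}EH_{12}^4$ is $o\{(EH_{12}^2)^2\}$. This holds here. The trace of the corresponding block of $\Xi$ therefore tends to $N(0,2d)$.

*Step 3: eigenvalues.* For (i) and (ii), standardize $f$ so that $Ef=0$, $\mathrm{Cov}f=I$ and $M^TM=\mathrm{diag}(\rho_j^2)$. Then $\mathrm{Cov}\,u=I-M^TM$. Let $F$ be the data matrix of $f$, and put $X=F^TPF-pI$. From $f=M^Tz+u$ and (7.15),

$$X_{ij}=(n-p)\rho_i^21\{i=j\}+\sqrt p\,\Xi_{ij}+O_P\{\sqrt n(\rho_i+\rho_j)\}+o_P(\sqrt p).$$

Let $\lambda_j(X)$ be the $j$th largest eigenvalue. Centering and standardizing $F$ in the sample gives

$$nr_j^2=\{p+\lambda_j(X)\}\{1+O_P(n^{-1/2})\}+O_P(1).$$

Suppose $n\rho_k^2/\sqrt p\to\infty$ and $n\rho_{k+1}^2=O(\sqrt p)$. Partition $X$ after row and column $k$, and put $D=\mathrm{diag}(\sqrt n\rho_i)_{i\le k}$. The blocks satisfy

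$$X_{11}=D\{I+o_P(1)\}D,\qquad D^{-1}X_{12}=o_P(p^{1/4}),$$

$$X_{22}=n\,\mathrm{diag}(\rho_j^2)_{j>k}+\sqrt p\,\Xi_{22}+o_P(\sqrt p).$$

Moreover,

$$X\ge\mathrm{diag}\big(X_{11}/2,\ X_{22}-2X_{21}X_{11}^{-1}X_{12}\big).$$

Together with interlacing, this shows that the top $k$ eigenvalues of $X/\sqrt p$ diverge. It also shows that the others differ from those of $X_{22}/\sqrt p$ by $o_P(1)$. Step 2 now gives (ii).

For (i), pass to a subsequence on which each $n\rho_j^2/\sqrt p$ either diverges or stays bounded. Partition $X$ after the last divergent index, which is at least $k+1$. Then $(nr_{k+1}^2-p)/\sqrt p\to\infty$ in probability, while $nr_j^2\ge p-O_P(\sqrt p)$ for every $j$.

*Step 4: directions.* Return to the original scale of $f$. We have

$$M^TM=(B^TM)^T(B^TM)+(QM)^T(QM).$$

The first term has rank $K$, and its nonzero eigenvalues are bounded away from zero. First-order perturbation of its zero eigenvalues, relative to $\mathrm{Cov}f$, gives (7.2).

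Let $\hat\Sigma$ be the sample covariance of $z$. As in (7.14), $\|\hat\Sigma-I\|=O_P(\epsilon)$. The least squares coefficient of $f$ on $z$ is therefore

$$\hat M=M+\hat\Sigma^{-1}(\xi-\bar z\bar u^T)=M+\xi+O_P(pn^{-1}\log p).$$

The sample directions are the images under $\hat M$ of the leading eigenvectors of $\widehat{\mathrm{Cov}}(f)^{-1}\hat M^T\hat\Sigma\hat M$. This matrix tends to $W^{-1}C^TC$. Its leading eigenspace thus has a basis $G$ with $B^T\hat MG=I$ and

$$G\to W^{-1}C^T(CW^{-1}C^T)^{-1}.$$

Taking $\delta=Q\hat MG$ proves (7.3).

By (7.13) and (7.15), $(n/p)\xi^T\xi\to W-C^TC$, while $B^T\xi=O_P(n^{-1/2})$. The last assertion follows from $\|\hat P-BB^T\|_F^2=2\|\delta\|_F^2\{1+o_P(1)\}$. ∎

**Proof of Lemma 7.4.** (i) Pass to a subsequence on which $B^TS$ converges, to $O_0$ say. This limit has orthonormal columns, and $S^Tz-O_0^Tt\to0$ in every $L^r$. By Lemma 7.2(a), $\hat\Psi$ converges to the polynomial $\Psi^\circ$ defined in the same way from the regression of $h(y^\circ)$ on $O_0^TN$. Thus $f=h-\Psi^\circ(O_0^Tt)+o(1)$ in every $L^r$.

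The variable $\Psi^\circ(O_0^TN)$ is uncorrelated with $O_0^TN$ by construction, and with the rest of $N$ by independence. Lemma 7.2(a)–(b) gives $M=BC+o(1)$. Consequently $u$ equals $h$ minus a fixed polynomial in $t$, up to $o(1)$ in $L^4$. Lemma 7.2(c) then gives $E\{(|z|^2-p)uu^T\}=o(\sqrt p)$.

The covariance of $f$ tends to that of $h(y^\circ)-\Psi^\circ(O_0^TN)$. Suppose a vector $v$ lies in the null space of this limit. Since $h$ is bounded, the polynomial $v^T\Psi^\circ$ is bounded, and hence constant. Then $v^TVv=0$, so $v=0$. This proves regularity.

When $k=K$, we have $\Psi^\circ(O_0^TN)=\sum_{2\le|\lambda|\le L}c_\lambda He_\lambda(N)/\lambda!$, and the limiting covariance is $\tilde V$. The assertions about $h$ follow in the same way with $\hat\Psi=0$, using the rates in Lemma 7.2(a)–(b).

(ii) Let $S=B+\delta$. The moments in the normal equations differ from those at $B$ by $O(\|\delta\|)$, and the Gram matrices have nonsingular limits. The coefficients of $\Psi_S-\Psi_B$ are therefore $O(\|\delta\|)$. By Lemma 7.2(b) and (e),

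$$\|QE[z\{h-\Psi_S(t)\}^T]\|=O(\eta^L+\eta^2\|\delta\|). \tag{7.16}$$

For a component $\psi$ of $\Psi_S$, Taylor's formula gives, in every $L^r$,

$$\psi(S^Tz)=\psi(t)+\sum_i\partial_i\psi(t)\,\delta_i^Tz+\frac12\sum_{i,j}\partial_{ij}\psi(t)(\delta_i^Tz)(\delta_j^Tz)+O(\|\delta\|^3). \tag{7.17}$$

By construction, $E\{(t_i+\delta_i^Tz)\psi(S^Tz)\}=0$. Insert (7.17) in this identity. Since $\delta=Q\delta$, Lemma 7.2(b) shows that $E\{t_i\psi(t)\}=O(\eta^2\|\delta\|+\|\delta\|^2)$. Stein's identity for $N$ and Lemma 7.2(a) then give

$$E\partial_i\psi(t)=O(\eta^2+\|\delta\|^2).$$

Now multiply (7.17) by $Qz$ and take expectations. A first-order term becomes

$$A_{\partial_i\psi}\delta_i+\delta_iE\partial_i\psi(t)=A_{\partial_i\psi}\delta_i+O(\eta^2\|\delta\|+\|\delta\|^3).$$

With $\phi=\partial_{ij}\psi$, a second-order term becomes

$$Q\mathcal T_\phi(\delta_i\delta_j^T)+(\delta_i^T\delta_j)QE\{z\phi(t)\}=Q\mathcal T_\phi(\delta_i\delta_j^T)+O(\eta^2\|\delta\|^2).$$

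The remainder is $O(\|\delta\|^3)$ by (7.1). Adding these bounds to (7.16) proves (7.4). ∎
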